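# A SHORT PROOF OF TSITSIKLIS'S ONE-PASS THEOREMS FOR OPTIMAL TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsitsiklis showed that two discretizations of an isotropic trajectory optimization problem with positive costs can be solved in one pass over the $n$ grid points. In fixed dimension, with unit-cost real arithmetic and square roots, the nearest-neighbor discretization takes time $O(n\log n)$. A discretization on the surface of a cube takes time $O(n+L/h)$ using buckets, provided that the running cost is at least 1; here $h$ is the grid spacing and $L$ bounds the solution. We derive both theorems from a single inequality, obtained by splitting an optimal move into a part that uses known values and a part that does not. The correctness proof uses no optimality conditions and no preliminary lemma on the structure of optimal moves. It is the same for both algorithms and for all dimensions.

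## I. INTRODUCTION

A vehicle travels at unit speed through a region of $\mathbb R^m$. It pays a positive, position-dependent rate along the way, and a fee at the point where it leaves. When this problem is put on a grid, a step in a general direction ends between grid points, and the remaining cost must be interpolated. The resulting equations are therefore not those of a shortest path problem. Tsitsiklis [T] proved that they can nonetheless be solved by analogs of the algorithms of Dijkstra and Dial. These are Theorems 3.1 and 5.1 of [T], and we give a simpler proof of both.

The idea is as follows. Suppose that the solution $V$ is known at some grid points, and that its smallest value at the others is $t$. Let $\ell(x)$ be the best cost attainable from $x$ using known values only. If an optimal move from $x$ puts weight $s\in(0,1)$ on unknown values, one application of the Cauchy–Schwarz inequality gives

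$$V(x)\ \ge\ (1-s)\,\ell(x)+s\,(t+\delta),\tag{1.1}$$

where $\delta\ge0$ depends only on the discretization. Thus $\ell(x)$ is already exact whenever $V(x)\le t+\delta$. The case $\delta=0$ yields the first theorem, and the case $\delta>0$ yields the second.

**Related research**

The proofs that we know have two stages. The first establishes *causality*: an optimal move uses only points of smaller value, with a positive margin if buckets are wanted. The second deduces that an algorithm finds the values in the right order. In [T], the first stage consists of three calculations with first-order optimality conditions (Lemmas 3.1, 5.1 and 5.2), and the second is carried out separately for the two algorithms.

Later work has mostly generalized the first stage. Sethian and Vladimirsky [SV] proved causality for acute stencils, and Mirebeau [M] treated acuteness for asymmetric norms in the plane. Positive margins were studied in [V, AM, PC]. General forms of the second stage are given for stochastic shortest path problems in [B, V], and for monotone causal operators in [MM]. For the nearest-neighbor stencil, causality is also evident in the upwind equations of Sethian [S]. That route requires identifying those equations with the ones in [T], and it does not cover the second theorem.

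The closest work is that of Gaspard and Vladimirsky [GV]. They prove causality without smoothness assumptions by means of "oblique projections," which delete one successor of a move and renormalize the remaining weights. We borrow that operation, and we borrow the acuteness condition from the papers above. The change is in what is deleted: we remove, all at once, the successors that the algorithm has not yet settled. What remains is a move that the algorithm has already examined, so the comparison is directly with its current label, and the two stages become one. Bucket methods go back to [D, DF]. The closed-form local minimization in the Appendix is also known [SV, PC].

**Summary of the paper**

Section II states the equations and the geometric property that we need. Section III proves (1.1) and the $O(n\log n)$ bound. Section IV obtains the $O(n+L/h)$ bound by changing the data structure. Section V compares the argument with earlier ones. The Appendix shows that a label can be computed in constant time. No result from the literature is used, apart from the standard properties of heaps and linked lists.

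## II. PROBLEM FORMULATION AND THE TWO DISCRETIZATIONS

Fix the dimension $m$; constants in $O(\cdot)$ may depend on it. Let $h>0$, let $S$ and $B$ be disjoint nonempty finite subsets of $h\mathbb Z^m$, and put $n=|S\cup B|$. The data are a running cost $g:S\to(0,\infty)$ and an exit cost $f:B\to(0,\infty)$.

A *stencil* is a finite family of simplices, called *cells*. We consider two stencils. In their definitions, $\alpha$ ranges over $\{-1,1\}^m$ and $\pi$ over the permutations of $\{1,\dots,m\}$.

* The cells of the **axis stencil** have vertices $y_i=h\alpha_ie_i$, for $i=1,\dots,m$.
* The cells of the **cube stencil**, defined for $m\ge2$, have vertices $y_i=h(\alpha_1e_{\pi(1)}+\dots+\alpha_ie_{\pi(i)})$, for $i=1,\dots,m$.

The cube stencil consists of 8 segments when $m=2$ and of 48 triangles when $m=3$. The *neighbors* of $x$ are the points $x+y$, where $y$ is a vertex of a cell.

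**Assumption 2.1:** All neighbors of points of $S$ lie in $S\cup B$.

**Assumption 2.2 (cube stencil only):** $g\ge1$ on $S$.

These are the assumptions of [T], and they are in force throughout.

A *move* is a point $p=\sum_i\theta_iy_i$ of a specified cell, where $\theta_i\ge0$ and $\sum_i\theta_i=1$. When made from $x$, the move *uses* the points $x+y_i$ for which $\theta_i>0$. We write $V[x+p]=\sum_i\theta_iV(x+y_i)$, omitting terms of zero weight. The system to be solved is

$$V(x)=\min_p\big\{g(x)\|p\|+V[x+p]\big\}\quad(x\in S),\qquad V(x)=f(x)\quad(x\in B).\tag{2.1}$$

For the axis stencil, this is the system (2.3)–(2.4) of [T]. For the cube stencil, it is (5.1)–(5.2) of [T] when $m=2$, and (5.3)–(5.4) when $m=3$.

A nonnegative solution exists by the usual monotone iteration. Let $T$ be the continuous, order-preserving map defined by the right-hand sides of (2.1). Let $k(x)\ge0$ be the number of steps $he_1$ needed to reach $B$ from $x$, and put $u=\max f+hk\max g$. The move $he_1$ shows that $Tu\le u$. Hence the nonnegative functions $T^ju$ decrease to a fixed point of $T$. Uniqueness will follow from the algorithm.

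Set $\delta=0$ for the axis stencil and $\delta=h/\sqrt m$ for the cube stencil. All the geometry that we need is that, for $x\in S$ and for $p,q$ in a common cell,

$$g(x)\,\langle p,q\rangle\ge\delta\|p\|\qquad\text{and}\qquad g(x)\|q\|>\delta.\tag{2.2}$$

Indeed, every cell lies in a closed orthant and misses the origin, which settles the axis case. In a cube cell, all points also have the same $\pi(1)$th coordinate, equal to $\pm h$. Thus $\langle p,q\rangle\ge h^2$ and $\|q\|\ge h>\delta$. Since $\|p\|\le h\sqrt m$ and $g\ge1$, (2.2) follows.

Arithmetic operations, comparisons, square roots and access to a neighbor are each charged unit time. For buckets, the same applies to taking an integer part and indexing an array.

## III. A DIJKSTRA-LIKE ALGORITHM

Let $V$ be any solution of (2.1), for either stencil. Let $P$ be any set with $B\subseteq P\subsetneq S\cup B$, and put

$$U=S\setminus P,\qquad t=\min_{x\in U}V(x).$$

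Define the *label* of $x\in U$ by

$$\ell(x)=\min\big\{g(x)\|p\|+V[x+p]\ :\ p\text{ uses only points of }P\big\},\tag{3.1}$$

with $\ell(x)=\infty$ if there is no such move. Labels depend only on the values of $V$ on $P$. Restricting a minimum cannot lower it, so $\ell\ge V$ on $U$.

**Lemma 3.1:** If $x\in U$ and $V(x)\le t+\delta$, then $\ell(x)=V(x)$.

**Proof:** Let $r$ be a move attaining the minimum in (2.1) at $x$, and let $s$ be the total weight that it puts on points of $U$. If $s=0$, we are done. If $s=1$, then $V(x)\ge g(x)\|r\|+t>t+\delta$ by (2.2), contrary to hypothesis.

Otherwise, group the weights to write $r=(1-s)p+sq$, where $p$ and $q$ lie in the cell of $r$, the move $p$ uses only points of $P$, and $q$ uses only points of $U$. By the Cauchy–Schwarz inequality and (2.2),

$$g(x)\|r\|\ \ge\ g(x)\frac{\langle p,r\rangle}{\|p\|}\ \ge\ (1-s)\,g(x)\|p\|+s\delta .$$

Adding $V[x+r]\ge(1-s)V[x+p]+st$ gives

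$$V(x)\ \ge\ (1-s)\,\ell(x)+s(t+\delta)\ \ge\ (1-s)\,\ell(x)+sV(x).$$

Hence $V(x)\ge\ell(x)$. **Q.E.D.**

Applying the lemma at a point where $V(x)=t$, we obtain

$$\min_U\ell=t.\tag{3.2}$$

The algorithm starts with $P=B$ and $V=f$ on $B$, and computes all labels. It then repeats the following stage until $U$ is empty.

> Choose any $x\in U$ with $\ell(x)\le\min_U\ell+\delta$. Record $\ell(x)$ as the value at $x$, and move $x$ to $P$. Recompute the labels of the neighbors of $x$ that lie in $U$.

Suppose that the values recorded so far agree with $V$. By (3.2), the chosen point satisfies $V(x)\le\ell(x)\le t+\delta$, so the new value agrees with $V$ by Lemma 3.1. By induction, the output is $V$. Since the algorithm refers only to the data and $V$ was an arbitrary solution, the solution is unique.

There are at most $n$ stages. Each changes $O(1)$ labels, and the Appendix shows that a label costs $O(1)$ operations. Thus the total work is $O(n)$, apart from choosing $x$. Keeping the labels in a binary heap, and always choosing a smallest one, adds $O(\log n)$ operations per stage. We have proved the first theorem.

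**Theorem 3.1:** Consider the axis stencil in any fixed dimension, with positive $f$ and $g$, under Assumption 2.1. The system (2.1) has a unique solution. With unit-cost arithmetic and square roots, the algorithm above computes it in time $O(n\log n)$.

This is the algorithm of [T, Section 3]. There the points of $B$ also pass through the heap. Their values are available from the outset, however, so those extra stages change no label and cost $O(\log n)$ each.

## IV. A LINEAR-TIME IMPLEMENTATION

For the cube stencil, $\delta$ is positive, so the algorithm does not need an exactly smallest label. Let $L\ge\max_SV$, and put $K=\lfloor L/\delta\rfloor+1$. For $0\le j<K$, keep the points of $U$ with labels in $[j\delta,(j+1)\delta)$ in a doubly linked list, called bucket $j$. Points with larger labels are kept in no bucket. A change of label is processed in $O(1)$ time.

By (3.2), the smallest label is $t$, and $0\le t\le L$. The first nonempty bucket is therefore bucket $\lfloor t/\delta\rfloor$, and any of its members is a legal choice for $x$. Moreover, $t$ is the minimum of a fixed function over a shrinking set, so it never decreases. One forward scan of the $K$ buckets thus serves all stages, and the total time is $O(n+K)$. This gives the second theorem.

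**Theorem 4.1:** Consider the cube stencil in any fixed dimension $m\ge2$, with positive $f$, under Assumptions 2.1 and 2.2. The system (2.1) has a unique solution $V$. With the unit-cost operations of Section II, it can be computed in time $O(n+L/h)$, where $L$ is any upper bound on $\max_SV$.

For $m=2$ and $m=3$, this is Theorem 5.1 of [T], with the same bucket widths $h/\sqrt2$ and $h/\sqrt3$. The time is $O(n)$ whenever $L=O(nh)$.

**Remarks:**

1. The bound $L$ need not be supplied. Start with $K=n$. Whenever the scan runs out of buckets, double $K$ and refile the labels, at cost $O(K)$. This happens only when $t\ge K\delta$, so the total time is $O(n+\max_SV/h)$.

2. If $j$ is the first nonempty bucket, Lemma 3.1 shows that it contains exactly the points of $U$ with $V(x)<(j+1)\delta$, all with exact labels. They can be moved to $P$ simultaneously, and at most $\lfloor L/\delta\rfloor+1$ such rounds occur. This is the property underlying the parallel implementation in [T, Section 6]. We do not revisit the processor scheduling discussed there.

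## V. DISCUSSION

The theorems and algorithms above are due to Tsitsiklis; our contribution is the proof. Lemma 3.1 and the observation (2.2) replace five lemmas of [T], namely Lemmas 3.1, 3.2, 4.1, 5.1 and 5.2. There is no separate calculation for each dimension, and no case analysis according to which weights vanish. Differentiation appears only in the Appendix, where it serves to evaluate a label.

Lemma 3.1 can itself be read as a form of causality, close in content to the operator form used in [MM]. Its advantage is that it is proved directly, in exactly the form that the algorithm needs. Compared with [GV], there is no intermediate step of showing that some optimal policy decreases the value at every transition. Also, $P$ is arbitrary, so we never have to show that it consists of the points of smallest value. This is why all boundary points can be settled at the start, and why one selection rule covers both the heap and the buckets.

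## APPENDIX

We show that the label (3.1) can be computed with $O(1)$ operations, for either stencil. The moves allowed in (3.1) form a union of $O(1)$ faces of cells, namely the faces $F$ all of whose vertices $y$ satisfy $x+y\in P$. Vertices and whole cells count as faces. If there is no such face, the label is $\infty$. Otherwise, a minimizer lies in the relative interior of one of them.

Fix such a face $F$, and put $A=g(x)$. Let $c$ be the point of the affine hull of $F$ nearest to the origin. The vertices of a cell are linearly independent, so $c\ne0$. The affine hull is $c+D$ for a subspace $D\perp c$. On it, the interpolated value at $c+\xi$ has the form $a+\langle b,\xi\rangle$, with $b\in D$. The quantities $a,b,c$ are found from linear systems of bounded size. The function to be minimized on $F$ is

$$A\sqrt{\|c\|^2+\|\xi\|^2}+a+\langle b,\xi\rangle,\qquad\xi\in D.$$

At a minimizer in the relative interior of $F$, the gradient along $D$ vanishes, so $A\xi/\|c+\xi\|=-b$. Taking squared norms gives $A^2-\|b\|^2=A^2\|c\|^2/\|c+\xi\|^2>0$, and hence

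$$\xi=-\frac{\|c\|\,b}{\sqrt{A^2-\|b\|^2}}.\tag{A.1}$$

This includes the case of a vertex, for which $b=\xi=0$.

For each face with $\|b\|<A$, compute (A.1), and keep the point $c+\xi$ if it lies in $F$. Every point kept is an allowed move, and at least one of them is optimal. The smallest of their costs is therefore $\ell(x)$.
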